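# Positive definiteness and inference in high-dimensional graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical Lasso is positive definite but biased. De-biased estimators have asymptotically normal entries but may be indefinite. We ask whether one estimator of a sparse precision matrix can have both properties, and show that the answer is governed by $\gamma=\lim p/n$. Up to $\gamma=3-2\sqrt2$, positive definiteness costs nothing. Between $3-2\sqrt2$ and $1$, it multiplies the asymptotic variance by an explicit functional of the Marchenko–Pastur law, which a polynomial form of de-biasing attains under the usual sparsity condition. From $\gamma=1$ on, the two properties are incompatible, even if the graph is known to have at most one edge. More generally, we find the exact trade-off between the asymptotic variance of an estimator and its smallest eigenvalue. The main lower bound assumes only convergence in distribution.

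## 1 Undirected graphical models

### 1.1 Introduction

In a Gaussian graphical model, the edges and their weights are read off from the precision matrix. We observe independent vectors $X^1,\dots,X^n\sim\mathcal N_p(0,\Sigma_0)$ with sample covariance matrix $\hat\Sigma=\sum_kX^k(X^k)^T/n$, and wish to estimate $\Theta_0=\Sigma_0^{-1}$. It is natural to want two things from an estimator. It should be positive definite, so that it describes a Gaussian distribution. Its entries should be asymptotically normal around the truth, so that they can serve as centres of confidence intervals.

When $p$ is fixed, $\hat\Sigma^{-1}$ has both properties, with the efficient asymptotic variance
$$\sigma_{ij}^2:=\Theta^0_{ii}\Theta^0_{jj}+(\Theta^0_{ij})^2 .$$
When $p/n\to\gamma<1$, the matrix $(n-p-1)\hat\Sigma^{-1}/n$ is still positive definite and unbiased, but its variance is inflated by $1/(1-\gamma)$. For $p>n$ it does not exist.

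In high dimensions one exploits sparsity. The graphical Lasso (Yuan and Lin, 2007) is positive definite, but the penalty biases it. Following work on regression by Zhang and Zhang (2014) and van de Geer et al. (2014), Janková and van de Geer (2015, 2017) correct a regularized estimator $\hat\Theta$ by passing to
$$\hat T=\hat\Theta+\hat\Theta^T-\hat\Theta^T\hat\Sigma\hat\Theta. \tag{1}$$
For a nodewise Lasso $\hat\Theta$, a bounded spectrum and maximal degree $o(\sqrt n/\log p)$, they obtain
$$\hat T-\Theta_0=-\Theta_0(\hat\Sigma-\Sigma_0)\Theta_0+\mathrm{rem},\qquad\|\mathrm{rem}\|_\infty=o_P(n^{-1/2}). \tag{2}$$
Ren et al. (2015) reach the same limit by pairwise regressions and show that the sparsity condition is essentially necessary. Efficiency is studied in Janková and van de Geer (2018b).

The overview by Janková and van de Geer (2018a, Section 1.7) counts positive definiteness among the advantages of the graphical Lasso. The correction (1) need not preserve it. We ask whether some other correction does, or indeed whether any estimator has both properties. To our knowledge this question has not been studied. The answer is as follows.

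| $\gamma=\lim p/n$ | Best asymptotic variance of a positive definite, asymptotically normal estimator |
|---|---|
| $0<\gamma\le3-2\sqrt2\approx0.172$ | $\sigma_{ij}^2$ |
| $3-2\sqrt2<\gamma<1$ | $\kappa(\gamma,0)\,\sigma^2_{ij}$, with $\kappa(\gamma,0)>1$ given by (6) |
| $1\le\gamma\le\infty$ | no such estimator exists |

Conflicts between positivity and unbiasedness are known for variance components (LaMotte, 1973), Monte Carlo estimators (Jacob and Thiery, 2015) and quantum states (Schwemmer et al., 2015). Those results concern exact unbiasedness. The obstruction here is caused by the dimension. It persists asymptotically and is present at $\Theta_0=I$, far from the boundary of the cone. Our estimators combine (1) with the idea of transforming sample eigenvalues, which goes back to Stein (see Ledoit and Wolf, 2012).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise supremum norms. Functions of symmetric matrices act on their eigenvalues. Constants $C$ do not depend on $n$, $p$ or $\Theta_0$.

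### 1.2 De-biasing under a spectral constraint

The model $\mathcal G$ consists of all precision matrices satisfying two conditions.

**Condition 1 (Bounded spectrum).** The eigenvalues of $\Theta_0$ lie in $[1/L,L]$, for a fixed $L>1$.

**Condition 2 (Sparsity).** Each column of $\Theta_0$ has at most $d$ non-zero off-diagonal entries, where $1\le d=o(\sqrt n/\log p)$.

A symmetric estimator $\hat M$ is *asymptotically normal with variance factor* $v\in(0,\infty)$ if
$$\sup_{\Theta_0\in\mathcal G}\ \max_{i,j}\ \sup_z\Big|P\big(\sqrt n(\hat M-\Theta_0)_{ij}/\sigma_{ij}\le z\big)-\Phi(z/\sqrt v)\Big|\to0. \tag{3}$$
It has *floor* $c$ if $\inf_{\Theta_0\in\mathcal G}P(\hat M\succeq c\,\Theta_0)\to1$. A positive semidefinite estimator has floor $0$. Throughout, $c<1$ is fixed and may be negative.

Let $\mu_\gamma$ be the Marchenko–Pastur law, that is, the limiting spectral distribution of
$$S:=\Theta_0^{1/2}\hat\Sigma\Theta_0^{1/2}$$
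when $p/n\to\gamma$. It has mean $1$ and variance $\gamma$. Its support has endpoints $\ell_\gamma=(1-\sqrt\gamma)_+^2$ and $r_\gamma=(1+\sqrt\gamma)^2$. It has an atom at $0$ if $\gamma>1$, and no other atoms.

Given a positive definite initial estimator $\tilde\Theta$, consider
$$\tilde\Theta^{1/2}f\big(\tilde\Theta^{1/2}\hat\Sigma\tilde\Theta^{1/2}\big)\tilde\Theta^{1/2}.$$
The choice $f(x)=2-x$ gives (1), and $f(x)=(1-\gamma)/x$ gives a rescaled $\hat\Sigma^{-1}$. Both satisfy
$$\int f\,d\mu_\gamma=1,\qquad\int xf(x)\,d\mu_\gamma(x)=1-\gamma . \tag{4}$$
We shall see that the first equation centres the estimator, while the second cancels the first-order effect of the error in $\tilde\Theta$. The variance factor will be $v(f):=\gamma^{-1}\int(f-1)^2d\mu_\gamma$. This suggests defining
$$\kappa(\gamma,c):=\inf\{v(f): f\ge c,\ f\text{ satisfies (4)}\}, \tag{5}$$
with $\inf\emptyset=\infty$. Put
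$$c_*(\gamma):=1-\frac{\gamma}{1-\ell_\gamma}=\begin{cases}\dfrac{2(1-\sqrt\gamma)}{2-\sqrt\gamma},&\gamma\le1,\\[2mm]1-\gamma,&\gamma\ge1.\end{cases}$$

**Lemma 1.** *Let $a=1-c$ and $\xi=1-\gamma/a$. Then*
$$a^2+\gamma\kappa(\gamma,c)=\sup_{\tau>\xi}\frac{a^2(\tau-\xi)^2}{\int(\tau-x)_+^2\,d\mu_\gamma(x)}, \tag{6}$$
*where a zero denominator gives the value $\infty$. Moreover:*

1. *If $c<c_*(\gamma)$, the infimum in (5) is attained at $f_*(x)=c+b(\tau-x)_+$, where $b>0$ and $\tau$ solve (4).*
2. *If $c>c_*(\gamma)$, or if $c=c_*(\gamma)$ and $\gamma\le1$, then $\kappa(\gamma,c)=\infty$.*
3. *We have $\kappa(\gamma,c)\ge1$, with equality if and only if $c\le2-(1+\sqrt\gamma)^2$.*
4. *As $\gamma\uparrow1$, $\kappa(\gamma,0)\sim3\pi\,5^{-3/2}(1-\gamma)^{-1/2}$.*

The main result says that (5) is the optimum over all estimators.

**Theorem 1 (Regime $p\asymp n$).** *Assume Conditions 1 and 2, and let $p/n\to\gamma\in(0,\infty)$.*

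1. *If an estimator with floor $c$ is asymptotically normal with variance factor $v$, then $v\ge\kappa(\gamma,c)$.*
2. *If $c<c_*(\gamma)$, some estimator with floor $c$ is asymptotically normal with variance factor $\kappa(\gamma,c)$. For $c=0$, it can be chosen positive definite for every sample.*

The case $c=0$ gives the table in the introduction, with $\gamma=\infty$ covered by Theorem 2 below. For $\gamma>1$, the supremum of the attainable floors is $1-\gamma$. Thus asymptotic normality forces increasingly negative eigenvalues as $p/n$ grows.

### 1.3 Lower bounds

Let $E^{ij}=e_ie_j^T+e_je_i^T$. The role of $p=n$ is already visible in finite samples. For $i\neq j$, the partial correlation of $X_i$ and $X_j$ under the precision matrix $I-tE^{ij}$ equals $t$.

**Proposition 1.** *Let $\hat M$ be any positive definite estimator, and let $\hat\rho_{ij}=-\hat M_{ij}/(\hat M_{ii}\hat M_{jj})^{1/2}$. Then*
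$$\frac1{p(p-1)}\sum_{i\ne j}\frac{d}{dt}\Big|_{t=0}\mathbb E_{I-tE^{ij}}\,\hat\rho_{ij}\le\frac n{p-1}.$$

For $p>n+1$, weak partial correlations are therefore attenuated on average. This alone does not exclude asymptotic normality. A limit law says nothing about rare large errors, and a vanishing fraction of very large entries can change the whole spectrum. The next theorem shows that such entries do not help. Write $P_{ij,h}$ for the law of the sample under $\Theta_0-hE^{ij}/\sqrt n$.

**Theorem 2 (Regime $p\gtrsim n$).** *Let $\Theta_0=I$ and $\liminf p/n\ge\gamma$, where $\gamma\in(0,\infty)$. Let $v<\infty$, and suppose that a symmetric estimator $\hat M$ satisfies:*

- (a) *$\max_iP_I(|\hat M_{ii}-1|>\varepsilon)\to0$ for each $\varepsilon>0$;*
- (b) *there are numbers $s=s(n,i,j,h)\in(0,\sqrt v]$ such that $(\sqrt n\hat M_{ij}+h)/s\rightsquigarrow\mathcal N(0,1)$ under $P_{ij,h}$, uniformly in $i\ne j$ and $h\in[0,1]$;*
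- (c) *$P_I(\hat M\succeq cI)\to1$.*

*Then $v\ge\kappa(\gamma,c)$.*

Only graphs with at most one edge enter the hypotheses, so a smaller $d$ cannot remove the obstruction.

**Remark 1.** Adding a large multiple of $I$ to $\hat T$ makes it positive definite without changing the off-diagonal entries. However, the diagonal then becomes inconsistent and the partial correlations become biased. Indeed, Theorem 2 applies to any positive definite estimator rescaled to unit diagonal, for which (a) is automatic. The same lower bounds therefore hold for partial correlations.

The phenomenon is not special to the identity. For estimators that are asymptotically unbiased in mean, there is a Cramér–Rao type bound at every $\Theta_0$. Define
$$R_n(\hat M):=\frac n{p^2}\,\mathbb E\|\Sigma_0^{1/2}(\hat M-\Theta_0)\Sigma_0^{1/2}\|_F^2 .$$
For the linear term in (2), this risk tends to $1$.

**Theorem 3 (Regime $p\asymp n$).** *Let $p/n\to\gamma\in(0,\infty)$, and let $\Theta_0$ be any sequence satisfying Condition 1. Suppose that $\hat M$ is symmetric, that $P_{\Theta_0}(\hat M\succeq c\,\Theta_0)\to1$, and that the bias of $\hat M_{ij}$ under $P_{ij,h}$ is $o(n^{-1/2})$, uniformly in $i,j$ and $h\in[0,1]$. Then*
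$$\liminf R_n(\hat M)\ge\kappa(\gamma,c).$$
*If $c<c_*(\gamma)$ and $R_n(\hat M)\to\kappa(\gamma,c)$, then $\mathbb E\|\Sigma_0^{1/2}\hat M\Sigma_0^{1/2}-f_*(S)\|_F^2=o(p)$.*

The last statement is the constrained counterpart of (2). The linear function $2-x$ is replaced by the hinge $f_*$, and every optimal estimator has this form.

### 1.4 Polynomial de-biasing

#### The initial estimator

Choose $m=o(n)$ with $d\log p/m=o(n^{-1/2})$, which is possible by Condition 2. With $\lambda=\sqrt{\log p/m}$, we have
$$d\lambda^2=o(n^{-1/2}),\qquad d\lambda=o(1). \tag{7}$$
Let $\tilde\Sigma$ be the sample covariance matrix of the first $m$ observations, and let $C_1=C_1(L)$ be sufficiently large.

1. Let the $j$-th column of $\hat\Theta$ minimize $\|\theta\|_1$ subject to $\|\tilde\Sigma\theta-e_j\|_\infty\le C_1\lambda$, as in Cai, Liu and Luo (2011).
2. Form $\tilde T=\hat\Theta+\hat\Theta^T-\hat\Theta^T\tilde\Sigma\hat\Theta$. Set to zero its entries of modulus at most $2C_1\lambda$, and call the result $\Theta'$.
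3. Put $\tilde\Theta=p\,\Theta'/\mathrm{tr}(\Theta'\tilde\Sigma)$. If this is undefined or has an eigenvalue outside $[1/(2L),2L]$, put $\tilde\Theta=I$.

Thresholding as in the second step is used by Ren et al. (2015). The rescaling in the third step is needed because (4) only cancels the traceless part of the initial error.

#### Asymptotic normality

Let $\hat\Sigma'$ be the sample covariance matrix of the remaining $n'=n-m$ observations, and let $\gamma_n=p/n'$. For a polynomial $f$, define
$$\hat M_f:=\tilde\Theta^{1/2}f\big(\tilde\Theta^{1/2}\hat\Sigma'\tilde\Theta^{1/2}\big)\tilde\Theta^{1/2}=f(\tilde\Theta\hat\Sigma')\,\tilde\Theta. \tag{8}$$
This matrix is positive definite whenever $f>0$ on $[0,\infty)$.

**Theorem 4 (Regime $p\asymp n$).** *Assume Conditions 1 and 2, and let $p/n\to\gamma\in(0,\infty)$. Let $f_n$ be polynomials of bounded degree which satisfy (4) with $\gamma_n$ in place of $\gamma$, and whose coefficients converge to those of $f$. Then $\hat M_{f_n}$ is asymptotically normal with variance factor $v(f)$. Uniformly over $\mathcal G$, its entries have bias $o(n^{-1/2})$ and $R_n(\hat M_{f_n})\to v(f)$.*

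For confidence intervals, $\sigma_{ij}^2$ may be estimated by $\tilde\Theta_{ii}\tilde\Theta_{jj}+\tilde\Theta_{ij}^2$, which is consistent by Lemma 5.

### 1.5 Computational view

Computing (8) takes $p$ linear programs and $O(\deg f)$ matrix products. Degree two suffices for positive semidefiniteness when $\gamma_n\le1/2$. The polynomial $x^2-(2+\gamma)x+1$ is orthogonal to $1$ and $x$ in $L^2(\mu_\gamma)$ and has norm $\gamma$. Hence
$$f(x)=2-x+t\{x^2-(2+\gamma)x+1\}$$
satisfies (4), with $v(f)=1+\gamma t^2$. It is a perfect square for $t=(2-\gamma+2\sqrt{1-2\gamma})^{-1}$. For example, at $\gamma_n=1/2$ the estimator is
$$\tfrac23\,(2I-\tilde\Theta\hat\Sigma')\,\tilde\Theta\,(2I-\hat\Sigma'\tilde\Theta).$$
Its variance factor is $11/9\approx1.22$. The optimum is $\kappa(1/2,0)\approx1.10$, and the rescaled inverse of $\hat\Sigma$ has factor $2$.

### 1.6 Discussion

When $p\asymp n$, the expansion (2) gives $\|\Sigma_0^{1/2}\hat T\Sigma_0^{1/2}-(2I-S)\|_F^2=o_P(p)$. By the Hoffman–Wielandt inequality and Sylvester's law of inertia, the proportion of negative eigenvalues of $\hat T$ tends in probability to $\mu_\gamma((2,\infty))$. This limit is positive exactly when $\gamma>3-2\sqrt2$. It is about $12\%$ at the ratio $p/n=1/2$ used in the simulations of Janková and van de Geer (2018a).

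Theorem 1 shows that in this range no repair of $\hat T$, such as clipping its eigenvalues or projecting it onto the positive semidefinite cone, can preserve its uniform limit law.

## 2 Conclusion

Positive definiteness is compatible with efficient entrywise inference up to $p/n=3-2\sqrt2$, and with asymptotic normality only below $p/n=1$. In between, the exact cost is given by the one-dimensional optimization (6).

The results are for Gaussian data. The construction sets aside a vanishing fraction of the sample, and it reaches the exact optimum through polynomials of slowly growing degree. We have not shown that $f_*$ itself can be used in (8), or that sample splitting can be avoided.

## 3 Proofs

We use the following standard facts when $p/n\to\gamma\in(0,\infty)$. All moments of $\|S\|$ are bounded, and $p^{-1}\mathrm{tr}\,\varphi(S)\to\int\varphi\,d\mu_\gamma$ in $L^1$ for every continuous $\varphi$ of polynomial growth (see Bai and Silverstein, 2010). We also use the Poincaré inequality $\operatorname{var}\psi(G)\le\mathbb E\|\nabla\psi(G)\|_2^2$ for a standard Gaussian vector $G$.

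### 3.1 Proofs for the variational problem

**Proof of Lemma 1.** Put $g=f-c$. With integrals taken against $\mu_\gamma$, the constraints become $g\ge0$, $\int g=a$ and $\int xg=a\xi$. The objective satisfies $a^2+\gamma v(f)=\int g^2$. For $\tau>\xi$,
$$a(\tau-\xi)=\int(\tau-x)g\le\Big(\int(\tau-x)_+^2\Big)^{1/2}\Big(\int g^2\Big)^{1/2}. \tag{9}$$
This proves "$\ge$" in (6). Note that $c<c_*(\gamma)$ is equivalent to $\xi>\ell_\gamma$.

Suppose $\xi>\ell_\gamma$. The barycentre $\int x(\tau-x)_+/\int(\tau-x)_+$ is continuous in $\tau>\ell_\gamma$. It tends to $\ell_\gamma$ as $\tau\downarrow\ell_\gamma$ and to $1>\xi$ as $\tau\to\infty$. So it equals $\xi$ for some $\tau$, and necessarily $\tau>\xi$. A multiple $g=b(\tau-x)_+$ is then feasible and gives equality in (9). This proves (6) in this case, as well as claim 1.

If $\xi<\ell_\gamma$, the choice $\tau=\ell_\gamma$ makes the supremum infinite. If $\xi=\ell_\gamma$, the ratio in (6) is at least $a^2/\mu_\gamma([\ell_\gamma,\tau])$. As $\tau\downarrow\ell_\gamma$, this tends to infinity when $\gamma\le1$. When $\gamma>1$ it tends to $a^2/\mu_\gamma(\{0\})$, which equals $\int g^2$ for the feasible function $g=a1_{\{0\}}/\mu_\gamma(\{0\})$. This completes (6) and proves claim 2.

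Under (4), $\int(f-1)^2=\gamma+\int(f-2+x)^2$. Since a finite infimum is attained, claim 3 follows.

Finally, let $c=0$, so that $\xi=1-\gamma\downarrow0$. The density of $\mu_\gamma$ is $\sqrt{(r_\gamma-x)(x-\ell_\gamma)}/(2\pi\gamma x)$. By dominated convergence, the measure $\xi^{-1/2}\mu_\gamma(\xi\,\cdot)$ tends to $dy/(\pi\sqrt y)$ on bounded intervals. The barycentre at $\tau=s\xi$ is therefore $(s/5+o(1))\xi$, and we may take $\tau\sim5\xi$. Then $\int(\tau-x)_+^2\sim16\tau^{5/2}/(15\pi)$, and (6) gives claim 4. $\square$

### 3.2 Proofs for the lower bounds

**Proof of Proposition 1.** The score at $t=0$ is $n\hat\Sigma_{ij}$, and $|\hat\rho_{ij}|\le1$. Hence the derivative equals $n\mathbb E_I[\hat\rho_{ij}\hat\Sigma_{ij}]$. Let $\hat K$ be $\hat M$ rescaled to unit diagonal. Since $\hat K$ and $\hat\Sigma$ are positive semidefinite,
$$0\le\mathbb E_I\,\mathrm{tr}(\hat K\hat\Sigma)=p-\sum_{i\ne j}\mathbb E_I[\hat\rho_{ij}\hat\Sigma_{ij}].\qquad\square$$

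The next lemma is a matrix version of (9).

**Lemma 2.** *Let $p/n\to\gamma\in(0,\infty)$ and $v<\infty$. Let $N$ be a random symmetric matrix with*
$$\mathbb E\,\mathrm{tr}N=p+o(p),\quad\mathbb E\,\mathrm{tr}(NS)=(1-\gamma)p+o(p),\quad\mathbb E\|N-I\|_F^2\le\gamma vp+o(p). \tag{10}$$
*Suppose that for each $\tau$ there is a random symmetric matrix $Q'$ with*
$$\mathrm{tr}\{(N-cI)Q'\}\ge0,\qquad\mathbb E\|Q'-(S-\tau I)_+\|_F^2=o(p). \tag{11}$$
*Then $v\ge\kappa(\gamma,c)$. If $c<c_*(\gamma)$ and $v=\kappa(\gamma,c)$, then $\mathbb E\|N-f_*(S)\|_F^2=o(p)$.*

**Proof.** Let $N_c=N-cI$. By (10), $\mathbb E\|N_c\|_F^2\le(a^2+\gamma v)p+o(p)$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E\,\mathrm{tr}\{N_c(S-\tau I)_+\}\ge-o(p)$. Since $(\tau-x)_+=\tau-x+(x-\tau)_+$, we obtain
$$\mathbb E\,\mathrm{tr}\{N_c(\tau I-S)_+\}\ge a(\tau-\xi)p-o(p). \tag{12}$$
Applying Cauchy–Schwarz to the left side gives, for all $\tau>\xi$,
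$$a^2(\tau-\xi)^2\le(a^2+\gamma v)\int(\tau-x)_+^2d\mu_\gamma .$$
Now (6) gives $v\ge\kappa(\gamma,c)$.

For the last claim, take $b$ and $\tau$ from $f_*$. Then $ab(\tau-\xi)=\int b^2(\tau-x)_+^2d\mu_\gamma=a^2+\gamma v$. Expand $\mathbb E\|N_c-b(\tau I-S)_+\|_F^2$ and use (12). $\square$

To deal with the large entries of an estimator, we need a positive semidefinite test matrix that vanishes wherever they occur. Simply deleting entries would destroy positivity. Instead we orthogonalize vectors one at a time, as in the orthogonal representations of Lovász, Saks and Schrijver (1989). We control the operator norm by avoiding heavily used directions, an idea related to the barrier method of Batson, Spielman and Srivastava (2012).

**Lemma 3.** *Let $Q$ be a random $p\times p$ matrix with $0\preceq Q\preceq I$, whose law is invariant under orthogonal conjugation. Let $H$ be a random symmetric subset of $\{1,\dots,p\}^2$, depending on $Q$ in any way, with $\max_{i,j}P((i,j)\in H)\to0$ as $p\to\infty$. Then, possibly on a larger probability space, there is a matrix $Q'\succeq0$ which vanishes on $H$ and satisfies $\mathbb E\|Q-Q'\|_F^2=o(p)$.*

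**Proof.** Write $Q=O^TDO$, where $D$ is diagonal and $O$ is Haar distributed and independent of $D$. Let $o_i$ be the columns of $O$ and put $y_i=D^{1/2}o_i$, so that $Q_{ij}=y_i^Ty_j$. Fix $\eta\in(0,1)$, and set
$$p_1=\lfloor(1-\eta)p\rfloor,\qquad\Lambda=(1+2/\sqrt\eta)^2 .$$

*Step 1: construction for a fixed pattern.* Let $\Gamma$ be a deterministic symmetric set of pairs. For $i=1,\dots,p_1$, define $y_i'=y_i-\Pi_iy_i$ recursively. Here $\Pi_i$ is the orthogonal projection onto the span of

- the vectors $y_j'$ with $j<i$ and $(i,j)\in\Gamma$, and
- the eigenvectors of $\sum_{j<i}y_j'y_j'^T$ with eigenvalue greater than $\Lambda$.

Let $Y$ and $Y'$ have columns $y_i$ and $y_i'$, $i\le p_1$, and put $\delta=\|Y-Y'\|_F^2$. Each new vector has length at most one and is orthogonal to the eigenspaces above $\Lambda$. It leaves these eigenspaces unchanged, and on their complement the eigenvalues stay at most $\Lambda+1$. By induction, $\|Y'\|^2\le\Lambda+1$.

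Let $r$ be the number of singular values of $Y'$ above $\sqrt\Lambda$. By Mirsky's inequality, the squared differences between the ordered singular values of $Y$ and $Y'$ sum to at most $\delta$. Since $\|Y\|\le1$, we get $r\le\eta\delta/4$. The partial sums $\sum_{j<i}y_j'y_j'^T$ increase in the semidefinite order, so
$$\sum_i\operatorname{rank}\Pi_i\le|\Gamma|+pr\le|\Gamma|+\eta p\delta/4. \tag{13}$$

*Step 2: an exponential bound.* Condition on $D,o_1,\dots,o_{i-1}$. Then $\Pi_i$ is fixed, and $o_i$ is uniform on the unit sphere of a subspace of dimension $k=p-i+1\ge\eta p$. The matrix $B=D^{1/2}\Pi_iD^{1/2}$ satisfies $0\preceq B\preceq I$ and $\mathrm{tr}B\le\operatorname{rank}\Pi_i$.

Let $g$ be standard Gaussian in that subspace. Apply Jensen's inequality to its radial part, and use $(1-t/2)^{-1/2}\le e^{t/2}$ on $[0,1]$. Conditionally, this gives
$$\mathbb E\,e^{k\,o_i^TBo_i/4}\le\mathbb E\,e^{g^TBg/4}\le e^{\operatorname{rank}\Pi_i/2}.$$
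Since $\delta=\sum_i\|\Pi_iy_i\|_2^2$, successive conditioning yields
$$\mathbb E\exp\Big(\eta p\delta/4-\sum_i\operatorname{rank}\Pi_i/2\Big)\le1 .$$
Together with (13), this shows that
$$\mathbb E\,e^{\eta p\delta/8}\le e^{|\Gamma|/2}. \tag{14}$$

*Step 3: all sparse patterns at once.* Choose $\varepsilon_p\to0$ with $P(|H|>\varepsilon_pp^2)\to0$. There are $e^{o(p^2)}$ sets $\Gamma$ with $|\Gamma|\le\varepsilon_pp^2$. By (14), Markov's inequality and a union bound, there is a deterministic $\delta_p=o(p)$ such that, with probability at least $1-e^{-p}$, all these sets have $\delta\le\delta_p$. Hence the construction with $\Gamma=H$ has $\delta\le\delta_p$ on an event of probability tending to one.

On that event, let $J=\{i\le p_1:(i,i)\notin H\}$. Put $Q'_{ij}=y_i'^Ty_j'$ for $i,j\in J$, and set the other entries to zero. Off that event, put $Q'=0$. Then $Q'\succeq0$ and $Q'$ vanishes on $H$.

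The rows of $Q$ have length at most one. On the good event, therefore,
$$\|Q-Q'\|_F^2\le(1+\sqrt{\Lambda+1})^2\delta_p+2(p-|J|),$$
and off it $\|Q-Q'\|_F^2\le p$. Thus $\limsup\mathbb E\|Q-Q'\|_F^2/p\le2\eta$. Letting $\eta$ tend to zero slowly proves the lemma. $\square$

Both lower bounds use the following expansion. Let $Z_{ij}=\sqrt n(\hat\Sigma-\Sigma_0)_{ij}$. The likelihood ratio of $P_{ij,h}$ to $P_{\Theta_0}$ is $e^{hZ_{ij}}/\mathbb Ee^{hZ_{ij}}$. Under Condition 1, $Z_{ij}$ is a normalized sum of independent centred sub-exponential variables, so $\mathbb Ee^{4|Z_{ij}|}\le C$ for large $n$. The likelihood ratio is thus $1+hZ_{ij}+O(h^2)$ in $L^2$, uniformly for $h\in[0,1]$. For every square-integrable statistic $U$,
$$\big|\mathbb E_{ij,h}U-\mathbb EU-h\,\mathbb E[UZ_{ij}]\big|\le Ch^2(\mathbb EU^2)^{1/2}. \tag{15}$$

**Proof of Theorem 2.** By restricting $\hat M$ and $\hat\Sigma$ to leading principal submatrices, we may assume $p/n\to\gamma$. The estimator may still depend on the discarded variables, which affects neither (15) nor the lemmas. Here $S=\hat\Sigma$.

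Let $K_n\to\infty$ and $\varepsilon_n\to0$ slowly. For $i\ne j$, put
$$N_{ij}=\hat M_{ij}1\{\sqrt n|\hat M_{ij}|\le K_n\}.$$
Put $N_{ii}=\hat M_{ii}$ if $|\hat M_{ii}-1|\le\varepsilon_n$, and $N_{ii}=1$ otherwise. Let $H=\{(i,j):N_{ij}\ne\hat M_{ij}\}$. By (a) and (b), $\max_{i,j}P_I((i,j)\in H)\to0$.

The functions $x1\{|x|\le K_n\}$ and $x^21\{|x|\le K_n\}$ have total variation $O(K_n^2)$. We choose $K_n$ so that $K_n^2$ times the largest Kolmogorov distance in (b) tends to zero. Then $U=\sqrt nN_{ij}$ satisfies
$$\mathbb E_{ij,h}U=-h+o(1),\qquad\mathbb E_IU^2\le v+o(1),$$
uniformly in $i\ne j$ and $h\in[0,1]$. Letting $h\to0$ slowly in (15) gives $\mathbb E_I[N_{ij}S_{ij}]=-(1+o(1))/n$, uniformly in $i\neq j$. Summing over the entries yields (10).

Fix $\tau$ and let $Q=\varphi(S)$, where
$$\varphi(x)=\min\{(x-\tau)_+,\,r_\gamma+|\tau|\}.$$
Since $\varphi(x)=(x-\tau)_+$ on the support of $\mu_\gamma$, we have $\mathbb E\|Q-(S-\tau I)_+\|_F^2=o(p)$. Apply Lemma 3 to $Q/(r_\gamma+|\tau|)$ and rescale to obtain $Q'$. Replace $Q'$ by zero on the event that $\hat M\succeq cI$ fails. By (c) and the boundedness of $\varphi$, we still have $\mathbb E\|Q-Q'\|_F^2=o(p)$.

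Because $Q'$ vanishes on $H$,
$$\mathrm{tr}\{(N-cI)Q'\}=\mathrm{tr}\{(\hat M-cI)Q'\}\ge0 .$$
So (11) holds, and Lemma 2 completes the proof. $\square$

**Proof of Theorem 3.** It suffices to consider a subsequence along which $R_n(\hat M)\to v<\infty$. Put $N=\Sigma_0^{1/2}\hat M\Sigma_0^{1/2}$ and $U_{ij}=\sqrt n(\hat M-\Theta_0)_{ij}$. Then $\sum_{i,j}\mathbb EU_{ij}^2=O(p^2)$. The bias assumption gives, uniformly,
$$\mathbb E_{ij,h}U_{ij}=-(1+1\{i=j\})h+o(1).$$
Sum (15) over $i,j$ and let $h\to0$ slowly. We obtain
$$\mathbb E\,\mathrm{tr}\{(N-I)(S-I)\}=n^{-1}\sum_{i,j}\mathbb E[U_{ij}Z_{ij}]=-\gamma p+o(p).$$
Also, $|\mathbb E\,\mathrm{tr}(N-I)|\le\|\Sigma_0\|_F\|\mathbb E\hat M-\Theta_0\|_F=o(p)$. Hence (10) holds. With $\varphi$ as in the preceding proof, $Q'=\varphi(S)1\{N\succeq cI\}$ satisfies (11). Both claims follow from Lemma 2. $\square$

### 3.3 Proofs for polynomial de-biasing

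Throughout this section $p/n\to\gamma\in(0,\infty)$.

**Lemma 4.** *For large $n$ and all $\Theta_0\in\mathcal G$, with probability at least $1-Cp^{-4}$,*
$$\|\tilde\Theta-\Theta_0\|\le Cd\lambda,\qquad\max_j\|(\tilde\Theta-\Theta_0)e_j\|_2^2\le Cd\lambda^2,\qquad|\mathrm{tr}(\tilde\Theta\Sigma_0)/p-1|\le Cd\lambda^2 .$$

**Proof.** Let $V=\tilde\Sigma-\Sigma_0$. By Bernstein's inequality, with the stated probability all entries of $V$, $V\Theta_0$ and $\Theta_0V\Theta_0$ have modulus at most $C_1\lambda$, and
$$|\mathrm{tr}(\Theta_0V)|/p\le C\lambda/\sqrt p\le C\lambda^2 .$$
We work on this event.

The vector $\Theta_0e_j$ is feasible in step 1 of the construction. Hence $w=(\hat\Theta-\Theta_0)e_j$ satisfies $\|w\|_1\le2\sqrt{d+1}\|w\|_2$ and $\|\tilde\Sigma w\|_\infty\le2C_1\lambda$. Therefore
$$\|w\|_2^2/L\le w^T\tilde\Sigma w-w^TVw\le2C_1\lambda\|w\|_1+4C_1(d+1)\lambda\|w\|_2^2 .$$
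By (7), $\|w\|_1\le Cd\lambda$. The identity
$$\tilde T-\Theta_0=-\Theta_0V\Theta_0-\Theta_0V(\hat\Theta-\Theta_0)-(\hat\Theta-\Theta_0)^T(\tilde\Sigma\hat\Theta-I)$$
now gives $\|\tilde T-\Theta_0\|_\infty\le C_1\lambda+Cd\lambda^2\le2C_1\lambda$.

So $\Theta'-\Theta_0$ is symmetric and has at most $d+1$ non-zero entries per column, each of modulus at most $4C_1\lambda$. This gives the first two bounds for $\Theta'$, as well as
$$|\mathrm{tr}(\Theta'V)|/p\le Cd\lambda^2,\qquad|\mathrm{tr}(\Theta'\Sigma_0)/p-1|\le C\sqrt d\lambda .$$
The rescaling factor is therefore $1+O(\sqrt d\lambda)$. It preserves the first two bounds, and the replacement by $I$ does not occur. The third bound follows from $\mathrm{tr}(\tilde\Theta\Sigma_0)=p-\mathrm{tr}(\tilde\Theta V)$. $\square$

From now on $S=G^TG/n'$, where $G$ is an $n'\times p$ standard Gaussian matrix. The moments $m_k$ of $\mu_{\gamma_n}$ obey the standard recursion
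$$m_0=1,\qquad m_{k+1}=m_k+\gamma_n\sum_{j=1}^km_jm_{k-j}. \tag{16}$$

**Lemma 5.** *Let $A=I+\Delta$ be deterministic and symmetric with $\|\Delta\|\le1/2$. Put*
$$W=A^{1/2}SA^{1/2},\qquad\rho=\frac1n+\frac{|\mathrm{tr}\Delta|}p+\frac{\|\Delta\|_F^2}p .$$
*For $f_n$ as in Theorem 4 and all vectors $u,w$,*
$$|u^T\{\mathbb Ef_n(W)-A^{-1}\}w|\le C\big(\|\Delta u\|_2\|\Delta w\|_2+\rho\|u\|_2\|w\|_2\big), \tag{17}$$
$$\operatorname{var}\big(u^T\{f_n(W)-f_n(S)\}w\big)\le C\|\Delta\|^2\|u\|_2^2\|w\|_2^2/n. \tag{18}$$

**Proof.** Gaussian integration by parts gives the Stein–Haff identity
$$\mathbb EW^{k+1}=A\Big\{\Big(1+\frac k{n'}\Big)\mathbb EW^k+\frac1{n'}\sum_{j=1}^k\mathbb E[\mathrm{tr}(W^j)W^{k-j}]\Big\}.$$
The Poincaré inequality gives $\operatorname{var}(\mathrm{tr}\,W^j)=O(1)$. Replacing the traces by their means thus costs $O(1/n)$ in operator norm. Define polynomials
$$P_0=1,\qquad P_{k+1}(x)=x\Big\{P_k(x)+\gamma_n\sum_{j=1}^km_jP_{k-j}(x)\Big\}.$$
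By (16), $P_k(1)=m_k$, so Taylor's formula gives $\mathrm{tr}P_k(A)/p=m_k+O(\rho)$. Induction on $k$ now shows that $\|\mathbb EW^k-P_k(A)\|\le C_k\rho$.

To find $P_k'(1)$, consider the formal power series $\phi=\sum_km_kz^k$ and $\omega=z(1-\gamma_n+\gamma_n\phi)$. The recursion says that $\sum_kP_k(x)z^k=(1-x\omega)^{-1}$. At $x=1$ this equals $\phi$, and its derivative in $x$ equals $\phi(\phi-1)$. Hence
$$P_k'(1)=\sum_{j=1}^km_jm_{k-j}=(m_{k+1}-m_k)/\gamma_n .$$
By linearity and (4), $\mathbb Ef_n(W)=P(A)+O(\rho)$ for a polynomial $P$ of bounded degree and coefficients, with
$$P(1)=\int f_n\,d\mu_{\gamma_n}=1,\qquad P'(1)=\gamma_n^{-1}\int(x-1)f_n\,d\mu_{\gamma_n}=-1 .$$
Thus $P(x)-1/x$ is $(x-1)^2$ times a function bounded on $[1/2,3/2]$. This proves (17).

For (18), telescope $f_n(W)-f_n(S)$ into a bounded number of products of $S$ and $A^{1/2}$, each containing one further factor $A^{1/2}-I$. That factor has norm at most $\|\Delta\|$. The derivative of $S$ with respect to $G$, in a direction of unit Frobenius norm, has operator norm at most $2(\|S\|/n')^{1/2}$. The gradient of the variable in (18) therefore has length at most
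$$C\|\Delta\|\|u\|_2\|w\|_2(1+\|S\|)^{\deg f_n}/\sqrt n .$$
The Poincaré inequality completes the proof. $\square$

**Proof of Theorem 4.** Condition on the first $m$ observations, and assume the event of Lemma 4. Put
$$A=\tilde\Theta^{1/2}\Sigma_0\tilde\Theta^{1/2},\qquad u_i=\tilde\Theta^{1/2}e_i .$$
Then $\Theta^0_{ij}=u_i^TA^{-1}u_j$, and we may represent the estimator as $(\hat M_{f_n})_{ij}=u_i^Tf_n(W)u_j$. Since $\Delta=\tilde\Theta^{1/2}\Sigma_0(\tilde\Theta-\Theta_0)\tilde\Theta^{-1/2}$, Lemma 4 and (7) give
$$\|\Delta\|=o(1),\qquad\max_i\|\Delta u_i\|_2^2=o(n^{-1/2}),\qquad\rho=o(n^{-1/2}).$$

Let $F=f_n(S)-p^{-1}\mathrm{tr}\{f_n(S)\}I$. Orthogonal invariance gives $\mathbb EF=0$, and the Poincaré inequality gives $\operatorname{var}(p^{-1}\mathrm{tr}f_n(S))=O(n^{-2})$. By Lemma 5,
$$(\hat M_{f_n}-\Theta_0)_{ij}=u_i^TFu_j+\mathrm{rem}_{ij},\qquad\max_{i,j}\mathbb E\,\mathrm{rem}_{ij}^2=o(1/n), \tag{19}$$
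uniformly over $\mathcal G$ and over the event on which we conditioned.

Write $F=O^TDO$, with $O$ Haar distributed and independent of the diagonal matrix $D$. Then $\mathrm{tr}D=0$, $\|D\|=O_P(1)$, and $\mathrm{tr}D^2/p\to\gamma v(f)$ in $L^1$. Generate the first two columns of $O$ by Gram–Schmidt from independent standard Gaussian vectors $g_1,g_2$. By Lyapunov's theorem, applied conditionally on $D$,
$$\sqrt p\,(F_{11},F_{12})=p^{-1/2}(g_1^TDg_1,\,g_1^TDg_2)+o_P(1)\rightsquigarrow\mathcal N\big(0,\gamma v(f)\operatorname{diag}(2,1)\big).$$
If $\vartheta$ is the angle between $u_i$ and $u_j$, then $u_i^TFu_j$ has the law of $\|u_i\|_2\|u_j\|_2(F_{11}\cos\vartheta+F_{12}\sin\vartheta)$. So $\sqrt n\,u_i^TFu_j$ is asymptotically normal, uniformly in $\vartheta$, with variance
$$v(f)\{\|u_i\|_2^2\|u_j\|_2^2+(u_i^Tu_j)^2\}=v(f)(\tilde\Theta_{ii}\tilde\Theta_{jj}+\tilde\Theta_{ij}^2)=v(f)\sigma_{ij}^2+o(1).$$
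This proves (3).

The conditional bias is $o(n^{-1/2})$ by (19). The singular values of $\Sigma_0^{1/2}\tilde\Theta^{1/2}$ tend to one, so (19) also shows that the conditional risk is $np^{-2}\mathbb E\|F\|_F^2+o(1)\to v(f)$.

Outside the event of Lemma 4, the spectrum of $\tilde\Theta$ is still bounded, and hence so is the conditional second moment of $\|\hat M_{f_n}\|$. This exceptional event has probability $O(p^{-4})$, so it contributes negligibly to the bias and the risk. $\square$

**Proof of Theorem 1.** For large $n$, the matrices $I-hE^{ij}/\sqrt n$ with $i\ne j$ and $h\in[0,1]$ belong to $\mathcal G$. Claim 1 therefore follows from Theorem 2.

For claim 2, let $g_*=f_*-c$, and write $\mathcal I_\gamma(g)=(\int g\,d\mu_\gamma,\int xg\,d\mu_\gamma)$. Thus $\mathcal I_\gamma(g_*)=a(1,\xi)$, with $\ell_\gamma<\xi<1$. Take $g_0(x)=(r_\gamma-x)^{2k}$. The barycentre of $g_0\,d\mu_\gamma$ tends to $\ell_\gamma$ as $k\to\infty$, so we may fix $k$ for which it is below $\xi$. Then $\mathcal I_\gamma(1)$ and $\mathcal I_\gamma(g_0)$ are linearly independent, and
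$$\mathcal I_\gamma(g_*)=\alpha\,\mathcal I_\gamma(1)+\beta\,\mathcal I_\gamma(g_0)\quad\text{with }\alpha,\beta>0 .$$

Fix $\eta\in(0,1)$, and let the polynomial $q$ approximate $\sqrt{g_*}$ uniformly on $[0,r_\gamma]$. Define
$$f_n=c+(1-\eta)q^2+\alpha_n+\beta_ng_0,$$
where $(\alpha_n,\beta_n)$ solves the two linear equations (4) at $\gamma_n$. By (16), these coefficients converge as $n\to\infty$. Their limit approaches $\eta(\alpha,\beta)$ as the approximation improves, so we may take both limits to be positive. By choosing $\eta$ small and then $q$ accurate, we also make $v(\lim f_n)$ as close to $\kappa(\gamma,c)$ as we wish.

For large $n$ we have $f_n\ge c+\alpha_n$ on the real line, so $\hat M_{f_n}\succeq(c+\alpha_n)\tilde\Theta$. By Lemma 4, this estimator has floor $c$. If $c=0$, it is positive definite for every sample. By Theorem 4, it is asymptotically normal.

For each integer $l\ge1$ we thus have an estimator with these properties whose variance factor is within $1/l$ of $\kappa(\gamma,c)$. All convergence is uniform over $\mathcal G$. Using the $l_n$-th estimator at sample size $n$, with $l_n\to\infty$ sufficiently slowly, proves claim 2. $\square$
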